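\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite,amsmath,amssymb,amsthm,hyperref}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ve}{\varepsilon}
\newcommand{\T}{\mathsf{T}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{Polynomial Bounds for Learning Noisy Reconfigurable Scattering Media and Consequences for Structurally Nonlinear PUFs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is proved that every reciprocal linear scattering medium controlled by single-mode elements with at least three states can be PAC-learned in polynomial time from noisy chosen measurements of one complex transmission coefficient. The result holds for every distribution of challenges and allows unknown load values. It assumes only polynomial bounds on the size of the fields and on the separation of three states. Since the response of such a medium is highly nonlinear in the challenge, earlier methods were superpolynomial, needed exact data or well-coupled elements, or relied on local optimization. The proof extends the regression attack of Albright, Gelfand, and Dixon (2023) on optical physical unclonable functions (PUFs) with a mask, by converting each change of the medium into an equivalent change of illumination. We also show that accuracy on every challenge is unattainable in general. Under a standard cryptographic assumption, learning becomes hard if challenges cannot be chosen or if each control drives a sufficiently large constant number of modes.
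\end{abstract}

\section{Introduction}
A physical unclonable function (PUF) authenticates itself through the way its disordered structure responds to challenges \cite{Pappu}. An adversary who can predict these responses does not need to copy the structure. A design with exponentially many challenge-response pairs (CRPs) is therefore useful only if a small number of them does not reveal the rest.

Optical PUFs that place a mask in front of a fixed linear medium fail this test \cite{Reloaded}. Albright, Gelfand, and Dixon \cite{AGD} proved that noise does not rescue them. The detected intensity is a quadratic form in the illumination, hence a linear function of its monomials, and least squares recovers this function as it does for Learning With Errors without modular reduction \cite{Bootle}.

A natural countermeasure is to let the challenge alter the medium. A wave that meets the tunable elements many times depends on their states to high order, even though all materials are linear. Eliezer et al.\ \cite{Eliezer} demonstrated this \emph{structural nonlinearity} in an optical cavity and proposed it as a route to strong PUFs. If a fraction $\gamma$ of the amplitude is lost per round trip, a polynomial approximation to accuracy $\ve$ obtained from the multiple-scattering series has degree about $\gamma^{-1}\ln(1/\gamma\ve)$. With $n$ elements, regression on monomials then costs $n^{O(\gamma^{-1}\ln(1/\gamma\ve))}$.

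The same learning problem arises for programmable metasurfaces in unknown radio environments. Sol et al.\ \cite{Sol} asked whether a few measurements suffice to predict the channel in all other configurations, and obtained good experimental fits by gradient descent. Del Hougne \cite{MultiBit} called the calibration of such models a key open question and formulated it for multi-state elements with unknown loads. His method, like the recent one of \cite{VNA4}, ends with a nonconvex local search. The closed-form ``virtual vector network analyzer'' \cite{VNA} uses three known loads per element, but it divides by the couplings of the elements to the external ports in one reference configuration. These couplings can be far below the noise level for elements that matter greatly in other configurations.

There is also related algebraic work, since the response is a ratio of determinants in which each variable occurs once. Such determinants can be reconstructed from exact evaluations \cite{RKT,ROD}, but these algorithms come with no noise guarantee. The noisy reconstruction of symmetric matrices in \cite{UBMR} needs a lower bound on the nonzero entries and is exponential in a cycle length. To our knowledge, no polynomial bound was known for learning general reconfigurable media from noisy data.

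In this paper, we prove such a bound for all reciprocal media whose elements each act on one mode and have at least three states. Sections \ref{sec:local} and \ref{sec:fields} show how to measure the field that an element radiates onto the other elements. Only the squares of its components are directly visible, and the main step is a walk between challenges that makes their signs consistent. In Section \ref{sec:regression}, these fields turn old CRPs into evaluations of a quadratic form, to which the idea of \cite{AGD} applies. We obtain learnability in Theorem \ref{thm:main} and remove the knowledge of the loads in Theorem \ref{thm:unknown}. Section \ref{sec:limits} rules out three strengthenings. In particular, no such theorem can cover all multimode pixels, the kind used in \cite{Eliezer}. Table \ref{tab:results} summarizes the results.

\begin{table*}[t]
\centering
\caption{Learnability of reciprocal linear media from noisy CRPs. Starred entries assume pseudorandom functions in $\mathsf{NC}^1$.}
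\label{tab:results}
\begin{tabular}{|l|l|l||l|}
\hline
Challenge acts on & Challenges & Goal & Complexity\\ \hline\hline
Input mask & Random & Every challenge & Polynomial \cite{AGD}\\ \hline
Single modes, $\geq3$ known loads & Chosen & PAC & Polynomial (Theorem \ref{thm:main})\\ \hline
Single modes, $\geq3$ unknown loads & Chosen & PAC & Polynomial (Theorem \ref{thm:unknown})\\ \hline
Single modes, $3$ known loads & Chosen & Every challenge & Exponential (Proposition \ref{prop:uniform})\\ \hline
Single modes, $3$ known loads & Random & PAC & Hard$^*$ (Proposition \ref{prop:random})\\ \hline
Groups of up to 24 modes & Chosen & PAC & Hard$^*$ (Proposition \ref{prop:ganged})\\ \hline
Single modes, $2$ loads & Chosen & PAC & ?\\ \hline
\end{tabular}
\end{table*}

\section{Preliminaries}
\subsection{Notation}
We use $\norm{\cdot}$ for the Euclidean norm and the associated operator norm. The transpose and conjugate transpose of $M$ are $M^\T$ and $M^*$, and $e_i$ is a standard basis vector. For $x,y,z,w\in\C^n$, the capitals $X,Y,Z,W$ denote the corresponding diagonal matrices. A set used as a subscript restricts a vector or matrix to those indices, and $\partial_j=\partial/\partial z_j$. Constants in $O(\cdot)$ are absolute. Running time counts arithmetic operations, including square roots.

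\subsection{Physics of the Device}
A device is a static linear medium with an input port, an output port, and $n$ single-mode internal ports. Port $j$ is terminated by a tunable element, whose reflection coefficient or \emph{load} $z_j$ lies in a subset $\Sigma_j$ of the closed unit disk. A challenge is a point of $\X=\Sigma_1\times\cdots\times\Sigma_n$. The waves $b$ arriving at the elements satisfy $b=v+AZb$, and the output amplitude is $d+u^\T Zb$. This gives the standard multiport model \cite{VNA,MultiBit}
\begin{equation}\label{eq:model}
f(z)=d+u^\T Z(I-AZ)^{-1}v,\qquad A=A^\T .
\end{equation}
The complex parameters $A,u,v,d$ are unknown, and the symmetry of $A$ expresses reciprocity. We define the following functions of $z$:
\[
R=(I-AZ)^{-1},\quad G=RA,\quad a=Ru,\quad b=Rv .
\]
Note that $G=G^\T$ and $R^\T=(I-ZA)^{-1}=I+ZG$.

We call the device \emph{$K$-bounded} if
\begin{enumerate}
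\item $n$, $\norm{A}$, $\norm{u}$, and $\norm{v}$ are at most $K$;
\item on $\X$, the inverse $R$ exists and $|f|$, $\norm{R}$, $\norm{G}$, $\norm{a}$, and $\norm{b}$ are at most $K$;
\item each $\Sigma_j$ has three designated states whose loads are at mutual distance at least $1/K$.
\end{enumerate}
A passive medium with $\norm{AZ}\leq1-\gamma$ meets the first two conditions with $K=\max\{n,2/\gamma\}$. No lower bound is imposed on any coupling. The adversary knows $K$, which we enlarge so that $K\geq\max\{100,1/\ve\}$ for the desired accuracy $\ve\in(0,1)$.

The next lemma collects standard resolvent identities.

\begin{lem}\label{lem:resolvent}
Suppose $R(z)$ and $R(w)$ exist, and let $D=W-Z$ be supported on a set $J$. Then
\begin{align}
R(w)-R(z)&=G(z)DR(w),\label{eq:R}\\
(I-G_{JJ}(z)D_J)^{-1}&=I+G_{JJ}(w)D_J,\label{eq:inv}
\end{align}
and, with $a,b,G$ evaluated at $z$,
\begin{equation}\label{eq:local}
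f(w)=f(z)+a_J^\T D_J(I-G_{JJ}D_J)^{-1}b_J .
\end{equation}
If $z,w\in\X$, the matrix in Eq.~\ref{eq:inv} has norm at most $3K$.
\end{lem}
\begin{proof}
Eq.~\ref{eq:R} follows from $R(z)^{-1}-R(w)^{-1}=AD$. Multiplying it by $A$ gives $G(w)-G(z)=G(z)DG(w)$, so $(I-G(z)D)(I+G(w)D)=I$. The $JJ$ block of this identity is Eq.~\ref{eq:inv}, and $\norm{D}\leq2$ gives the norm bound. Next,
\[
WR(w)-ZR(z)=(I+ZG(z))DR(w),
\]
so $f(w)-f(z)=a(z)^\T Db(w)$. Solving $b_J(w)=b_J(z)+G_{JJ}(z)D_Jb_J(w)$ gives Eq.~\ref{eq:local}.
\end{proof}

In particular, $\partial_jR=Ge_je_j^\T R$, and
\begin{equation}\label{eq:derivs}
\partial_if=a_ib_i,\qquad \partial_i^2f=2G_{ii}\,\partial_if .
\end{equation}
All derivatives of $f$ of order at most four are thus bounded by $K^{O(1)}$ on $\X$. If $z$ and $z+te_i$ are challenges, then
\begin{equation}\label{eq:step}
\begin{gathered}
f(z+te_i)-f(z)=\frac{t\,\partial_if(z)}{1-tG_{ii}(z)},\\
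|1-tG_{ii}(z)|\geq\frac1{3K}.
\end{gathered}
\end{equation}

\subsection{Subgaussian Noise}
Querying a challenge $z$ returns $f(z)$ plus fresh independent noise. The real and imaginary parts of the noise are $\tau$-subgaussian, meaning that their moment generating functions are at most $\exp(\tau^2s^2/2)$. By the standard tail bound (see \cite{Bootle}), the mean $\tilde f$ of $k$ repetitions satisfies
\begin{equation}\label{eq:noise}
\Pr\big[|\tilde f-f(z)|>\eta\big]\leq4\exp\left(-\frac{k\eta^2}{4\tau^2}\right).
\end{equation}
Complex amplitudes are reported directly by a network analyzer. In optics they require a reference beam.

We call a quantity \emph{estimable} if, for every $\eta\in(0,1)$, it can be computed to within $\eta$ in time $\poly(K,1/\eta)$ from adaptively chosen values of $f$ on $\X$. These values may have arbitrary errors of size at most $(\eta/K)^{c}$, for a suitable absolute constant $c$. Eq.~\ref{eq:noise} will be needed only at the end of the analysis.

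\subsection{PAC-Learning}
We use the probably approximately correct (PAC) model with chosen queries \cite{Valiant,Angluin}. The adversary may query the device and may sample challenges from an arbitrary unknown distribution $\mathcal D$ on $\X$, such as the one used by a verifier. With probability at least $1-\delta$, it must output a model $\hat f$ such that
\begin{equation}\label{eq:pac}
\Pr_{y\sim\mathcal D}\big[|\hat f(y)-f(y)|>\ve\big]\leq\xi .
\end{equation}
The model must be computable in polynomial time without the device. A \emph{counterexample} to $\hat f$ is a challenge on which its error exceeds $\ve/2$.

\section{Learning Reconfigurable Media}
Throughout this section the device is $K$-bounded, and until Section \ref{sec:unknown} its loads are known. We will predict $f(y)$ by changing a base challenge into $y$ one element at a time and summing the increments in Eq.~\ref{eq:step}. It therefore suffices to learn $\partial_if$ and $G_{ii}$ at the challenges where $\partial_if$ is not negligible.

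\subsection{Local Measurements}\label{sec:local}
Three states per element are enough to differentiate the response. The proof uses Levy's linearization of rational fitting \cite{Levy}.

\begin{lem}\label{lem:derivs}
At every $z\in\X$, each partial derivative of $f$ of order at most four that involves at most three variables is estimable.
\end{lem}
\begin{proof}
Let $J$ index the variables. For $t\in\C^J$, put $D=\diag(t)$ and, with $a,b,G$ evaluated at $z$,
\begin{align*}
\Delta(t)&=\det(I-G_{JJ}D),\\
P(t)&=(f(z)-1)\Delta(t)+\det\big(I-(G_{JJ}-b_Ja_J^\T)D\big).
\end{align*}
Both polynomials are affine in each variable and have coefficients of size $K^{O(1)}$, and $\Delta(0)=1$. Let $\mathcal G$ be the grid of $t$ for which $z_j+t_j$ is a designated load for all $j\in J$. By Eq.~\ref{eq:local} and the matrix determinant lemma, $f(z+t)=P(t)/\Delta(t)$ on $\mathcal G$ and near $0$.

Obtain values $\tilde f$ on the grid with error at most $\eta_0$. Among pairs $(\hat P,\hat\Delta)$ that are affine in each variable and satisfy $\hat\Delta(0)=1$, minimize
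\[
\sum_{t\in\mathcal G}|\hat P(t)-\tilde f(z+t)\hat\Delta(t)|^2+\eta_0^2\norm{(\hat P,\hat\Delta)}^2,
\]
where the last norm is that of the coefficient vector. This is a least-squares problem of constant size. The true pair has value at most $\eta_0^2K^{O(1)}$. Hence the minimizer has coefficients of size $K^{O(1)}$ and residuals of size $\eta_0K^{O(1)}$.

On the grid, $E=\hat P\Delta-P\hat\Delta$ equals $\Delta\cdot(\hat P-f\hat\Delta)$, so $|E|\leq\eta_0K^{O(1)}$ there. Since $E$ has degree at most two in each variable, Lagrange interpolation at the three separated nodes gives a bound of the same form on the unit polydisk. On a polydisk of radius $K^{-O(1)}$, both $|\Delta|$ and $|\hat\Delta|$ are at least $1/2$, so $|\hat P/\hat\Delta-P/\Delta|\leq4|E|$. By Cauchy's estimates, the required derivatives of $\hat P/\hat\Delta$ at $0$ are correct to within $\eta_0K^{O(1)}$.
\end{proof}

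\subsection{Internal Fields}\label{sec:fields}
In this subsection and the next, we fix an element $i$ and treat it as a virtual port, in the spirit of \cite{VNA}. Define
\[
\sigma=\partial_if,\quad\rho=G_{ii},\quad g=Ge_i,\quad h=R^\T e_i .
\]
Then $g=Ah$, $a_i=u^\T h$, and $b_i=v^\T h$. Eq.~\ref{eq:R} gives
\begin{align}
h(w)-h(z)&=R(w)^\T(W-Z)g(z),\label{eq:h}\\
g(w)-g(z)&=G(z)(W-Z)g(w),\label{eq:g}
\end{align}
and the symmetry of $G$ gives
\begin{equation}\label{eq:squares}
\partial_j\rho=g_j^2,\qquad\partial_j\partial_k\rho=2g_jG_{jk}g_k .
\end{equation}
The first of these is the principle behind perturbative field measurements in cavities \cite{Slater}.

Set $\mu=K^{-4}$. By Eq.~\ref{eq:derivs}, $\rho=\partial_i^2f/(2\sigma)$ wherever $\sigma\neq0$. The quotient rule writes $\rho$, $\partial_j\rho$, and $\partial_j\partial_k\rho$ as fixed polynomials in the derivatives of Lemma \ref{lem:derivs}, divided by $\sigma^3$. All three are therefore estimable at any challenge where $|\sigma|\geq\mu$.

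This determines each $g_j$ up to sign, and we need to compare the signs at two distant challenges $x$ and $y$. Following $g_j$ along a path fails if it drops below the noise level on the way. Instead, we change only elements that receive almost no field. When no such change remains, every element still separating us from $y$ is observable, and the rest of the path can be computed.

\begin{lem}\label{lem:walk}
If $x,y\in\X$ and $|\sigma(x)|\geq2\mu$, then $g_j(x)g_j(y)$ is estimable for every $j$.
\end{lem}
\begin{proof}
Given $\eta$, set $\theta=\eta K^{-9}$ and start at $z=x$. Estimate every $g_k(z)^2$ to within $\theta^2$, and let $J$ be the set of $k$ whose estimate exceeds $2\theta^2$ in modulus. Thus
\[
|g_k(z)|>\theta\ \ (k\in J),\qquad|g_k(z)|\leq2\theta\ \ (k\notin J).
\]
If some $k\notin J$ has $z_k\neq y_k$, replace that one $z_k$ by $y_k$ and recompute $J$. Otherwise stop.

There are at most $n\leq K$ moves. By Eq.~\ref{eq:h}, each changes $h$ by at most $4K\theta$. Hence $g$, $a_i$, and $b_i$ always remain within $4K^3\theta$ of their values at $x$, and
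\[
|\sigma(z)-\sigma(x)|\leq8K^4\theta\leq\mu .
\]
By induction $|\sigma(z)|\geq\mu$ throughout, which justifies all the estimates used in the walk.

At the final $z$, put $\pi_j=g_j(z)g_j(y)$. This differs from $g_j(x)g_j(y)$ by at most $4K^4\theta\leq\eta/4$. For $j\notin J$ we have $|\pi_j|\leq2K\theta\leq\eta/4$, and we output zero.

The matrix $D=Y-Z$ is supported on $J$. Multiplying row $j$ of Eq.~\ref{eq:g} by $g_j(z)$ gives, for $j\in J$,
\[
\pi_j=\partial_j\rho(z)+\sum_{k\in J}B_{jk}\pi_k,\quad
B_{jk}=\frac{\partial_j\partial_k\rho(z)}{2\,\partial_k\rho(z)}D_{kk}.
\]
All coefficients are evaluated at $z$, and the denominators exceed $\theta^2$ in modulus. With $\Gamma=\diag(g_J(z))$ we have $B=\Gamma G_{JJ}(z)D_J\Gamma^{-1}$, so Lemma \ref{lem:resolvent} gives
\[
\norm{(I-B)^{-1}}\leq3K^2/\theta .
\]
An error $\eta'\leq\theta/(6K^2)$ in $B$ changes this inverse by at most $18K^4\eta'/\theta^2$. Estimating the coefficients to accuracy $(\eta/K)^{O(1)}$ therefore determines $\pi_J$ to within $\eta/2$.
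\end{proof}

\begin{lem}\label{lem:signs}
Let $x^1,\ldots,x^m\in\X$ satisfy $|\sigma(x^s)|\geq2\mu$, with $m\leq K^{O(1)}$. With the resources allowed for an estimable quantity, one can compute vectors $\hat g^s$ such that
\[
\norm{S\hat g^s-g(x^s)}\leq\eta\qquad(s=1,\ldots,m)
\]
for a single diagonal sign matrix $S$ with $S_{ii}=1$.
\end{lem}
\begin{proof}
It suffices to reach accuracy $\eta_1=\eta/\sqrt n$ in each coordinate. Coordinate $i$ is $\rho$, which is estimable. For $j\neq i$, estimate all $g_j(x^s)^2$ to within $\eta_1^2/4$. If no estimate exceeds $\eta_1^2/2$ in modulus, output zeros.

Otherwise we have found $r$ with $|g_j(x^r)|\geq\eta_1/2$. Estimate $g_j(x^r)^2$ to within $\eta_2^2$ and take either square root $q$. Then $|S_{jj}q-g_j(x^r)|\leq\eta_2$ for some sign $S_{jj}$. For each $s$, use Lemma \ref{lem:walk} to estimate $g_j(x^r)g_j(x^s)$ to within $\eta_2$, and divide by $q$. Taking $\eta_2=\eta_1^2/(8K)$ gives $|q|\geq\eta_1/4$ and an error of at most $(1+K)\eta_2/|q|\leq\eta_1$.
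\end{proof}

\subsection{Regression on Equivalent Illuminations}\label{sec:regression}
By the compensation principle of circuit theory, a change of loads can be replaced by suitable sources. Given an old challenge $x$ and a new challenge $z$, define
\[
c=e_i+(X-Z)g(x).
\]
Since $(I-XA)h(x)=e_i$ and $Ah(x)=g(x)$, we have
\begin{equation}\label{eq:comp}
c=(I-ZA)h(x),\qquad e_i=(I-ZA)h(z).
\end{equation}
Thus $h(x)=R(z)^\T c$, which gives
\begin{equation}\label{eq:forms}
\sigma(x)=\big(a(z)^\T c\big)\big(b(z)^\T c\big),\qquad\rho(x)=g(z)^\T c .
\end{equation}
The old measurements are values of a quadratic form and a linear form at the ``illumination'' $c$. The desired $\sigma(z)$ and $\rho(z)$ are the values of the same forms at $e_i$. As in \cite{AGD}, we make both forms linear by passing to monomials:
\[
\phi(c)=(c\otimes c,\;c)\in\C^p,\qquad p=n^2+n .
\]

Fix the parameters
\begin{gather*}
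\beta=K^{-9},\qquad\lambda=K^{-12},\\
m_0=\lceil58p\log_2K\rceil,\qquad\eta=\lambda/(14K\sqrt{m_0}).
\end{gather*}
For element $i$, we store a list $x^1,\ldots,x^m$ with $m\leq m_0$ and $|\sigma(x^s)|\geq2\mu$. We also store the vectors $\hat g^s$ of Lemma \ref{lem:signs} and estimates $\hat\sigma^s$ of $\sigma(x^s)$, all of accuracy $\eta$. Given $z$, let $\hat\Phi$ have columns $\phi(e_i+(X^s-Z)\hat g^s)$, and solve the ridge regression
\begin{equation}\label{eq:ridge}
L(z)=\min_{\alpha\in\C^m}\ \norm{\hat\Phi\alpha-\phi(e_i)}^2+\lambda^2\norm{\alpha}^2 .
\end{equation}
We say the list \emph{covers} $z$ if $L(z)\leq\beta^2$. In that case, we use the minimizer to predict
\[
\hat\sigma=\sum_s\alpha_s\hat\sigma^s,\qquad\hat\rho=\sum_s\alpha_s\hat g^s_i .
\]
This computation does not use the device.

Replacing every $\hat g^s$ by $S\hat g^s$ multiplies $\hat\Phi$ by the unitary matrix $(S\otimes S)\oplus S$, which fixes $\phi(e_i)$. Neither the objective nor the predictions change, so we may assume $S=I$ in the analysis. Let $\Phi$ be the matrix formed from the exact fields. Each exact $c$ has norm at most $3K$ and is estimated by some $\hat c$ to within $2\eta$. Therefore
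\[
\norm{\phi(\hat c)-\phi(c)}\leq2\eta(\norm{c}+\norm{\hat c}+1)\leq14K\eta,
\]
and it follows that
\begin{equation}\label{eq:design}
\norm{\hat\Phi-\Phi}\leq\lambda .
\end{equation}

\begin{lem}\label{lem:sound}
If the list covers $z\in\X$ and $z+te_i\in\X$, then
\[
\left|\frac{t\hat\sigma}{1-t\hat\rho}-\big(f(z+te_i)-f(z)\big)\right|\leq\frac{\ve}{8n}.
\]
\end{lem}
\begin{proof}
The minimizer has $\norm{\alpha}\leq\beta/\lambda$, so Eq.~\ref{eq:design} gives $\norm{\Phi\alpha-\phi(e_i)}\leq2\beta$. As linear functions of $\phi(c)$, the forms in Eq.~\ref{eq:forms} have norms at most $K^2$ and $K$. Errors in the stored values contribute at most $\norm{\alpha}\eta\sqrt m\leq\beta$ to each prediction. Hence
\[
|\hat\sigma-\sigma(z)|\leq3K^2\beta,\qquad|\hat\rho-\rho(z)|\leq3K\beta .
\]
By Eq.~\ref{eq:step} and $|t|\leq2$, we have $|1-t\hat\rho|\geq1/(6K)$. Since $|\sigma(z)|\leq K^2$, the error in the increment is at most
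\[
2\big(3K^2\beta\cdot6K+K^2\cdot6K\beta\cdot18K^2\big)\leq252K^{-4}.
\]
This is at most $1/(8K^2)\leq\ve/(8n)$.
\end{proof}

The analysis in \cite{AGD} depends on the smallest nonzero eigenvalue of the second-moment matrix of the features. Our features are produced by the unknown medium, so we have no control over that eigenvalue. We use instead the determinant potential familiar from online regression \cite{APS}.

\begin{lem}\label{lem:length}
Suppose a list starts empty, and each appended challenge is not covered just before it is appended. Then the length of the list never reaches $m_0$.
\end{lem}
\begin{proof}
Let $\Psi$ have columns $\phi(h(x^s))$, and put $V=I+\lambda^{-2}\Psi\Psi^*$. This matrix depends only on the listed challenges, and not on the estimates. For a new challenge $z$, put $\psi=\phi(h(z))$, $M=I-ZA$, and $\mathcal M=(M\otimes M)\oplus M$. By Eq.~\ref{eq:comp}, $\Phi=\mathcal M\Psi$ and $\phi(e_i)=\mathcal M\psi$. Also $\norm{\mathcal M}\leq4K^2$. By Eq.~\ref{eq:design}, the objective in Eq.~\ref{eq:ridge} is at most
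\begin{multline*}
\big(4K^2\norm{\Psi\alpha-\psi}+\lambda\norm{\alpha}\big)^2+\lambda^2\norm{\alpha}^2\\
\leq K^6\big(\norm{\Psi\alpha-\psi}^2+\lambda^2\norm{\alpha}^2\big).
\end{multline*}
Minimizing over $\alpha$ gives $L(z)\leq K^6\psi^*V^{-1}\psi$. If $z$ is not covered, then $\psi^*V^{-1}\psi>\beta^2K^{-6}=\lambda^2$. Appending $z$ thus multiplies $\det V$ by $1+\lambda^{-2}\psi^*V^{-1}\psi>2$.

Every column satisfies $\lambda^{-2}\norm{\psi}^2\leq2K^{28}\leq K^{29}$. After $m=rp$ additions, the arithmetic-geometric mean inequality for the eigenvalues of $V$ gives
\[
2^r\leq(\det V)^{1/p}\leq1+rK^{29}.
\]
This fails for $r\geq58\log_2K$, because then $2^{r/2}\geq K^{29}$ and $2^{r/2}\geq2r$.
\end{proof}

\subsection{Known Loads}
We now keep one list for each element, all initially empty. Fix a base challenge $o$ and estimate $f(o)$ to within $\ve/8$. For $y\in\X$, let
\[
y^{(i)}=(y_1,\ldots,y_i,o_{i+1},\ldots,o_n).
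\]
Call step $i$ covered if list $i$ covers $y^{(i-1)}$. The model $\hat f(y)$ is the estimate of $f(o)$ plus one term for each step. A covered step contributes the prediction of Lemma \ref{lem:sound} with $t=y_i-o_i$, and an uncovered step contributes zero.

Suppose $y$ is a counterexample. The base value and the covered steps account for an error of at most $\ve/4$. Some uncovered step must therefore satisfy
\[
|f(y^{(i)})-f(y^{(i-1)})|>\frac{\ve}{4n}\geq\frac1{4K^2}.
\]
For this step, Eq.~\ref{eq:step} gives $|\partial_if(y^{(i-1)})|>1/(24K^3)\geq4\mu$. To update the model, we estimate $\partial_if(y^{(i-1)})$ to within $\mu$ for all uncovered steps and select the estimate of largest modulus. Its true modulus is at least $2\mu$. We append the selected $y^{(i-1)}$ to list $i$ and recompute the stored data of that list.

\begin{thm}\label{thm:main}
Consider any $K$-bounded device with known loads, where $K\geq\max\{100,1/\ve\}$.
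\begin{enumerate}
\item The algorithm above can receive at most $U=nm_0=O(n^3\log K)$ counterexamples, however they are chosen. Updates and evaluations of $\hat f$ take time $\poly(K)$, and the measured values of $f$ may have arbitrary errors up to $K^{-c}$, for an absolute constant $c$.
\item For every distribution $\mathcal D$, the device is PAC-learnable in the sense of Eq.~\ref{eq:pac}, with time and number of noisy CRPs bounded by
\begin{equation}\label{eq:bound}
\poly\big(K,\tau,1/\xi,\ln(1/\delta)\big).
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
Each counterexample appends an uncovered challenge to one of $n$ lists, so Lemma \ref{lem:length} gives the bound $U$. All requested accuracies are $K^{-O(1)}$, so Lemmas \ref{lem:derivs} and \ref{lem:signs} give the rest of the first claim.

For the second claim we use Angluin's conversion \cite{Angluin}. Test the current model on $\lceil\xi^{-1}\ln(2(U+1)/\delta)\rceil$ fresh samples from $\mathcal D$, measuring each response to within $\ve/4$. A discrepancy above $3\ve/4$ identifies a counterexample, in which case we update and test again. Otherwise we stop. Any sample with error above $\ve$ produces such a discrepancy. A model violating Eq.~\ref{eq:pac} therefore passes with probability at most $\delta/(2(U+1))$, and at most $U+1$ models are tested. Finally, by Eq.~\ref{eq:noise} and a union bound, polynomially many repetitions make all requested values accurate with probability at least $1-\delta/2$.
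\end{proof}

\subsection{Unknown Loads}\label{sec:unknown}
In the setting of \cite{MultiBit}, states are selected by labels and their loads are unknown. We will use measured responses as substitute loads. This is possible because Eq.~\ref{eq:model} keeps its form under fractional linear changes of variable.

\begin{lem}\label{lem:mobius}
Fix $o\in\X$ and a set $J$, and freeze the elements outside $J$ at $o$. For $j\in J$, put $t_j=z_j-o_j$ and
\[
\omega_j=t_j/(\kappa_j+\nu_jt_j),
\]
where $|\kappa_j|^{\pm1},|\nu_j|\leq K^{O(1)}$ and $|\omega_j|\leq1$ for all $z_j\in\Sigma_j$. As a function of $\omega$, the response is that of a $K^{O(1)}$-bounded device.
\end{lem}
\begin{proof}
Let $D,\Omega,N,H$ be diagonal with entries $t_j,\omega_j,\nu_j,\sqrt{\kappa_j}$, and evaluate $a,b,G$ at $o$. The matrix $(I-N\Omega)^{-1}$ has entries $1+\nu_jt_j/\kappa_j$, and $D=H^2\Omega(I-N\Omega)^{-1}$. The symmetric matrix $A'=N+HG_{JJ}H$ satisfies
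\[
(I-A'\Omega)^{-1}=(I-N\Omega)^{-1}H(I-G_{JJ}D)^{-1}H^{-1}.
\]
This has norm $K^{O(1)}$ by Lemma \ref{lem:resolvent}, and Eq.~\ref{eq:local} becomes
\[
f=f(o)+(Ha_J)^\T\Omega(I-A'\Omega)^{-1}Hb_J .
\]
The remaining norm bounds follow by multiplication. The designated states stay $K^{-O(1)}$ apart, since the images of $t$ and $t'$ differ by $\kappa_j(t-t')/((\kappa_j+\nu_jt)(\kappa_j+\nu_jt'))$.
\end{proof}

\begin{thm}\label{thm:unknown}
Suppose each element has at most $K$ states. The adversary knows their labels, including which three are designated, but not their loads. Then there is an algorithm with the guarantees of Theorem \ref{thm:main} and $U=O(n^4\log K)$.
\end{thm}
\begin{proof}
We keep a set $J$ of calibrated elements, initially empty. For each $j\in J$ we hold a challenge $z$ with $z_j=o_j$ and $|\partial_jf(z)|\geq\mu$. To the state with load $o_j+t$ we assign
\[
\omega_j=\big(f(z+te_j)-f(z)\big)/(4K).
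\]
This number has modulus at most $1/2$ and can be measured using labels alone. By Eq.~\ref{eq:step}, it has the form in Lemma \ref{lem:mobius}, with $\kappa_j=4K/\partial_jf(z)$ and $\nu_j=-\kappa_jG_{jj}(z)$. Freezing the other elements thus gives a $K'$-bounded device, for a known $K'=K^{O(1)}\geq4K$.

Measure the substitute loads to within a sufficiently small $\eta'=K^{-O(1)}$. By a Neumann series and Lemma \ref{lem:resolvent}, the same rational function on the measured loads is a $2K'$-bounded device. Its responses differ from the actual ones by at most $2K'^2\eta'$. We choose $\eta'$ so that this is below $\ve/16$ and below half the error tolerated in Theorem \ref{thm:main}. Run that algorithm on this device with accuracy $\ve/4$. To predict at $y$, evaluate its model at $\bar y$, the challenge obtained by resetting the uncalibrated elements to $o$.

Given a counterexample $y$, estimate $f(y)-f(\bar y)$ to within $\ve/16$. If the estimate has modulus at most $\ve/4$, the error at $\bar y$ exceeds $3\ve/16$. Then $\bar y$ is a counterexample for the inner algorithm, whose threshold is $\ve/8$.

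Otherwise $|f(y)-f(\bar y)|>3\ve/16$. Change $\bar y$ into $y$ one element at a time, and estimate each increment to within $\ve/(32n)$. The largest estimate belongs to an increment of modulus at least $\ve/(8n)$. It changes an uncalibrated element $j$, starting at a challenge $z$ with $z_j=o_j$, and Eq.~\ref{eq:step} gives $|\partial_jf(z)|\geq1/(48K^3)\geq\mu$. Add $j$ to $J$ and restart the inner algorithm. There are at most $n$ restarts, and the conversion to PAC-learning is unchanged.
\end{proof}

\section{Limits of Learning}\label{sec:limits}
In this section all loads are known and lie in $\{-1,0,1\}$. The real and imaginary parts of the noise are independent standard Gaussians.

Two of our examples are connected resistor networks of polynomial size, with conductances in $\{1/\Lambda,1,\Lambda\}$ for a polynomially bounded $\Lambda\geq2$. The response is a node voltage under unit current injection. To see that these are devices, write the grounded Laplacian as $\mathcal L=\mathcal L_0+\Lambda EZE^\T$. Here $E$ is the incidence matrix of the tunable resistors, whose conductances are $1+\Lambda z_j$. The Woodbury identity gives Eq.~\ref{eq:model} with
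\[
A=-\Lambda E^\T\mathcal L_0^{-1}E,\qquad G=-\Lambda E^\T\mathcal L^{-1}E .
\]
The trace of $\mathcal L^{-1}$ is a sum of effective resistances and is polynomially bounded. Since $R=I+GZ$, the device is polynomially bounded as well. Lemma \ref{lem:mobius} then relabels the three states as $0,1,-1$ in any prescribed order. For offsets $0,t_+,t_-$, take $\kappa=2t_+t_-/(t_--t_+)$ and $\nu=1-\kappa/t_+$.

\subsection{Accuracy on Every Challenge}
The model learned in \cite{AGD} is accurate on all challenges at once. For reconfigurable media, this cannot be achieved efficiently by querying the device.

\begin{prop}\label{prop:uniform}
There is a family of $\poly(n)$-bounded devices for which achieving $\max_z|\hat f(z)-f(z)|\leq1/40$ with probability $1/2$ requires $2^{\Omega(n)}$ chosen queries.
\end{prop}
\begin{proof}
Let $n=2\ell$ and $\Lambda=\ell\geq48$, and choose $s\in\{\pm1\}^n$ uniformly. Put $r_j=\Lambda^{-s_jz_j}$. Form a ladder whose $k$-th cell has series resistance $r_{2k-1}$ and shunt conductance $r_{2k}$, and ground both ends through unit resistors. The voltage $f_s$ at one end due to unit current at the other satisfies
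\[
\frac1{f_s(z)}=\begin{pmatrix}1&1\end{pmatrix}
\prod_{k=1}^{\ell}\left[\begin{pmatrix}1&r_{2k-1}\\0&1\end{pmatrix}\begin{pmatrix}1&0\\r_{2k}&1\end{pmatrix}\right]
\begin{pmatrix}1\\1\end{pmatrix}.
\]
At $z=s$, this is at most $2(1+1/\ell)^{2\ell}<15$. All entries are nonnegative, so in general it is at least $\prod_k(1+r_{2k-1}r_{2k})$. For fixed $z$, these factors are independent, and each is at least $2$ with probability at least $1/4$. Hoeffding's inequality gives
\begin{equation}\label{eq:lock}
\Pr_s\big[f_s(z)>2^{-\ell/8}\big]\leq e^{-\ell/32}.
\end{equation}
A run with $q$ queries can thus be coupled to a run on pure noise, with failure probability at most $q(2^{-\ell/8}+e^{-\ell/32})$. The output of the latter run is independent of $s$. If a fixed output is accurate for some $s^0$, then it can be accurate for $s$ only if $f_s(s^0)>1/15-1/20=1/60$. By Eq.~\ref{eq:lock}, this has probability at most $e^{-\ell/32}$.
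\end{proof}

\subsection{Random Challenges and Multimode Controls}
We now assume that there is a pseudorandom function $F:\{\pm1\}^r\to\{0,1\}$ computed by a polynomial-size formula in its input and its suitably encoded key. This follows from the decisional Diffie--Hellman assumption \cite{NR} or from suitable ring Learning With Errors assumptions \cite{BPR}. No efficient algorithm with oracle access can predict such a function at a fresh random input with probability $2/3$. We fix $\ve=\xi=1/4$ and $\delta=1/10$. The first reduction is a standard substitution argument, as in \cite{KV}.

\begin{prop}\label{prop:random}
Under this assumption, polynomially bounded devices cannot be PAC-learned in polynomial time using only CRPs whose challenges are drawn from $\mathcal D$.
\end{prop}
\begin{proof}
Push negations to the $L$ leaves of the formula and set $\Lambda=10L$. Replace each leaf by a conductance $\Lambda$ if it is true and $1/\Lambda$ if it is false. Key leaves are fixed and input leaves are tunable. Realize AND and OR by series and parallel connections, and add a unit resistor across the terminals. The resistance between the terminals is at most $0.1$ if $F(x)=1$ and at least $1/1.1$ otherwise. The challenge encoding $x$ is independent of the key. Random values of $F$ thus supply CRPs, and a learner would predict $F$ with probability at least $0.9\cdot0.75>2/3$.
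\end{proof}

The second reduction makes chosen challenges useless by building consistency checks into the device, an idea from \cite{AK}.

\begin{prop}\label{prop:ganged}
Suppose the elements are divided into known groups of at most 24, each driven by one control. Under the same assumption, polynomially bounded devices cannot be PAC-learned in polynomial time, even with chosen challenges.
\end{prop}
\begin{proof}
By Barrington's theorem \cite{Barrington}, there are a polynomial $L\geq r$, key-independent indices $\iota(1),\ldots,\iota(L)$, and key-dependent $5\times5$ permutation matrices $\Pi_s^\pm$ such that
\[
F(x)=e_1^\T\Pi_1^{x_{\iota(1)}}\cdots\Pi_L^{x_{\iota(L)}}e_1 .
\]
Introduce controls $z_{s,l}$ for $s\leq L$ and $l\leq2L$. Write $s\sim s'$ if $s$ and $s'$ are successive steps among those reading one input bit. Define
\begin{gather*}
p_s^\pm=\prod_l\frac{1\pm z_{s,l}}2,\qquad
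\chi=\prod_{s\sim s'}\prod_l\frac{1+z_{s,l}z_{s',l}}2,\\
f(z)=\chi\;e_1^\T\prod_{s=1}^L\big(p_s^+\Pi_s^++p_s^-\Pi_s^-\big)e_1 .
\end{gather*}

We first realize $f$ by a passive feed-forward circuit. A balanced interferometer with one modulator $\zeta$ has output amplitudes $(1\pm\zeta)/2$. At step $s$, use such interferometers to split each of five wires into two arms, to apply the intermediate factors of $p_s^\pm$, and to recombine the arms after permuting the wires. Each factor of $\chi$ is an interferometer with two modulators in one arm. Every control drives at most $10+2$ modulators. The response has the form of Eq.~\ref{eq:model} with $\norm{A},\norm{u},\norm{v}\leq1$, except that $A$ is strictly triangular.

To make the circuit reciprocal, take the unitary matrix
\[
Q=\frac1{\sqrt2}\begin{pmatrix}I&\mathrm iI\\I&-\mathrm iI\end{pmatrix},\qquad
QQ^\T=\begin{pmatrix}0&I\\I&0\end{pmatrix},
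\]
which commutes with $Z\oplus Z$. Then
\[
A'=Q^*(A\oplus A^\T)Q=Q^\T\begin{pmatrix}0&A^\T\\A&0\end{pmatrix}Q
\]
is symmetric. With loads $Z\oplus Z$ and vectors $u'=Q^\T(u,0)$ and $v'=Q^*(v,0)$, the response is unchanged. The device is polynomially bounded on its challenges because $A'(Z\oplus Z)$ is a nilpotent contraction.

It remains to simulate queries. Since $p_s^+p_s^-\leq4^{-2L}$, the smaller of the two is at most $2^{-2L}$. Expand the product over $s$ and keep only the term that takes the larger weight at every step. The discarded terms total at most $2^{-L}$. If the retained signs differ at some $s\sim s'$, the retained weight is at most $4^{-2L}$, because
\[
(1+\zeta)(1-\zeta')(1+\zeta\zeta')/8\leq1/4\quad\text{on }\{-1,0,1\}^2 .
\]
Otherwise the signs are consistent with an input $x$, and the retained term is a known multiple of $F(x)$. One call to $F$ therefore simulates a noisy query up to exponentially small statistical distance. Let $\mathcal D$ set $z_{s,l}=x_{\iota(s)}$ for uniform $x$. On these challenges $f(z)=F(x)$, so a learner would again predict $F$.
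\end{proof}

\section{Conclusion}
\subsection{Results}
Theorems \ref{thm:main} and \ref{thm:unknown} show that reciprocal media with single-mode elements of three or more states can be learned from one noisy scattering coefficient. For a passive medium with round-trip loss $\gamma$ and a fixed number of well-separated states, Eq.~\ref{eq:bound} becomes
\[
\poly\big(n,1/\gamma,1/\ve,\tau,1/\xi,\ln(1/\delta)\big).
\]
Several outputs can be learned one at a time. Structural nonlinearity of this kind therefore gives a PUF at most polynomial security against an adversary who chooses challenges and measures amplitudes. Section \ref{sec:limits} shows that the distributional goal, the chosen challenges, and some restriction on the number of modes per control are all necessary, the last two under a cryptographic assumption.

The exponents in our bounds are large, and we do not claim that the algorithm is practical as stated. Its output is a predictor, and it does not recover the parameters in Eq.~\ref{eq:model}.

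\subsection{Future Work}
Our proof does not cover two-state elements, since Lemma \ref{lem:derivs} interpolates at three nodes. It also leaves open nonreciprocal media, for which Eq.~\ref{eq:squares} fails, and intensity measurements without a reference beam. For PUF design, it would be useful to find the least number of modes per control at which learning becomes hard. Proposition \ref{prop:ganged} uses an engineered circuit, and it remains to be determined whether a randomly manufactured multimode cavity is equally hard to learn.

\end{document}
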